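# An expected strongly polynomial simplex-like algorithm for strongly connected linear and spending constraint markets

Claude

*Autonomous unpublished manuscript*

**Adsul, Babu, Garg, Mehta and Sohoni proved that their simplex-like algorithm for linear Fisher markets is strongly polynomial in special cases, and asked for such an algorithm for all instances. We give a randomized one whose expected number of pivots is strongly polynomial. It also solves Arrow–Debreu exchange markets and allows spending constraint utilities, provided that the market graph is strongly connected and each buyer may spend her whole income. After ties among utilities are broken, one random vector fixes a polytope. The algorithm follows a complementary path on this polytope, improves a linear cost at every pivot, and returns an exact equilibrium. For linear utilities the expected number of pivots is $O(N^3E\log^3N)$, where $N$ counts buyers and goods and $E$ counts the arcs of the market graph.**

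**Keywords:** Complementary pivoting, exchange market, Fisher market, spending constraints, strongly polynomial algorithm.

## Introduction

In a Fisher market, buyers spend fixed budgets on divisible goods. In an Arrow–Debreu exchange market, they earn their budgets by selling goods, so the budgets depend on the prices. In both models one seeks prices at which optimal purchases clear the market. This article asks how quickly such prices can be found by walking along the edges of a polytope.

Efficient algorithms of other kinds are known. For linear Fisher markets, Devanur *et al.* [2] gave a polynomial algorithm and Orlin [3] a strongly polynomial one. For linear exchange markets, the polynomial algorithms of Jain [4] and of Duan and Mehlhorn [5] were followed by the strongly polynomial algorithm of Garg and Végh [6]. Spending constraint utilities [7, 8] generalize linear ones. Végh [9] solved their Fisher case in strongly polynomial time, and Bei, Garg and Hoefer [10] solved their exchange case in weakly polynomial time.

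Less is known about pivoting. Eaves [11] applied Lemke's scheme [12] to linear exchange markets, and Garg *et al.* [13] extended his approach to separable piecewise-linear concave utilities. Neither paper gives a general polynomial bound. Adsul *et al.* [1] designed a simplex-like algorithm for linear Fisher markets. They proved it strongly polynomial when there are constantly many buyers or goods, and when the utilities are powers of one number with polynomially bounded exponents. They left open the existence of a strongly polynomial, or even polynomial, simplex-like algorithm. Garg, Mehta, Sohoni and Vishnoi [14] later gave simplex-like algorithms for Fisher markets with spending constraints. These are approximation schemes unconditionally, while their polynomial bound for exact equilibria depends on a problem of Cucker, Koiran and Smale.

We remove the restrictions of [1] on dimensions and utilities, and pass from Fisher to exchange markets. Suppose that the market graph is strongly connected and that each buyer may spend her whole income. Our algorithm computes an exact equilibrium in

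$$O\big(N^2E\,(N\log N+\sigma)\log^2E\big)$$

expected pivots, where $\sigma$ is the number of spending limits (Theorem 13 and Corollary 14). The input is worst-case, and the expectation is over the algorithm's own random choice. As in [1], the pivots are complementary, they follow edges of one polytope, and each strictly improves the cost. Unlike in [1], the algorithm is randomized, and the polytope is augmented by a covering vector in the manner of Lemke. We prove nothing new about the deterministic pivoting rule of [1].

The analysis has two parts. First, we truncate the money flows at a fixed level and bound their total variation along the entire path. This bound is deterministic and independent of the numbers in the market. Second, we show that for a random covering vector this variation controls the expected number of pivots.

The second part adapts the translation argument that Dadush and Hähnle [16] used for the shadow simplex method; see also Brunsch and Röglin [15]. The bound in [16] grows like $\log(1/\alpha)$ when the random perturbation is scaled by $\alpha$, so that algorithm stops early and recurses. Our variation bound lets the perturbation shrink to zero along a single path. Its proof borrows the idea of abundant edges [3, 6, 9], a comparison of prices by level sets as in [6], and a counting lemma of Goemans [17].

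*Organization.* The next section defines the market and the polytope. The section after it describes the special vertices and the algorithm. We then bound the running time and conclude. Two appendices deal with ties and with finite random precision.

## A polytopal formulation

We use one model that contains both kinds of market.

### Problem formulation

Let $\mathcal B$ be the set of buyers and $\mathcal G$ the set of goods, each in unit supply, and let $N=|\mathcal B|+|\mathcal G|$. Buyer $i$ has money $m_i\ge0$, scaled so that $\sum_im_i=1$, and owns $W_{ij}\ge0$ units of good $j$. The remaining amount $\ell_j=1-\sum_iW_{ij}\ge0$ belongs to an outside seller. At prices $p$, buyer $i$ has income $I_i=m_i+\sum_jW_{ij}p_j$.

Utilities are given by *segments*. A segment $e=(i,j)$ lets buyer $i$ spend up to a fraction $\beta_e\in(0,1]$ of her income on good $j$, at utility $u_e>0$ per unit of the good. Several segments may join the same pair. Let $S_i$ and $S_j$ be the sets of segments at $i$ and at $j$, and let $\sigma$ be the number of segments with $\beta_e<1$. A linear market has one segment, with $\beta_e=1$, for each positive utility.

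An *equilibrium* consists of prices $p>0$ and spendings $0\le z_e\le\beta_eI_i$ with two properties.

*Market clearing:* $\sum_{e\in S_j}z_e=p_j$ for every good and $\sum_{e\in S_i}z_e=I_i$ for every buyer.

*Optimal segments:* Every buyer $i$ has a threshold $y_i>0$ such that, for each $e=(i,j)$, we have $u_ey_i\ge p_j$ if $z_e>0$, and $u_ey_i\le p_j$ if $z_e<\beta_eI_i$.

The *market graph* has node set $V=\mathcal B\cup\mathcal G\cup\{0\}$. Each segment is an arc from its buyer to its good. There are also *transfer arcs* $(0,i)$, $(j,i)$ and $(j,0)$, with *shares* $m_i$, $W_{ij}$ and $\ell_j$ respectively, whenever the share is positive. Let $E$ be the total number of arcs. We assume the following throughout.

*Sufficiency condition:* The market graph is strongly connected, and $\sum_{e\in S_i}\beta_e\ge1$ for every buyer $i$.

Fisher markets are the case $W=0$. A linear Fisher market with positive budgets satisfies the condition if each buyer wants some good and each good is wanted, as is assumed in [1].

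An exchange market has no money, no outside seller and no node $0$, and the condition refers to its graph on $\mathcal B\cup\mathcal G$. To bring it into our model, choose a good $1$, put $m_i=W_{i1}$, and then reset $W_{i1}=0$. Arcs $(1,i)$ become paths through node $0$, so the graph stays strongly connected. In an equilibrium of the new market, $\sum_jp_j=\sum_iI_i$ forces $p_1=1$. It is therefore an equilibrium of the exchange market.

### The polytope

A vector $a\in\mathbb R^{\mathcal B\cup\mathcal G}$ is *admissible* if $a_j>0$ for every good and $a_i>\sum_jW_{ij}a_j$ for every buyer. Such a vector defines the polytope $O$ of Table 1, in the variables $\Delta,\lambda,y,p,q,z,s$. From now on we abbreviate

$$I_i=\lambda m_i+\sum_jW_{ij}p_j,\qquad \tau=\lambda+\sum_iy_i+\sum_jp_j+\sum_eq_e .$$

**Table 1.** The polytope $O$

| Range | Constraint | |
|---|---|---|
| $j\in\mathcal G$ | $\sum_{e\in S_j}z_e=p_j-a_j\Delta$ | (1) |
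| $i\in\mathcal B$ | $\sum_{e\in S_i}z_e=I_i-a_i\Delta+s_i$ | (2) |
| $i\in\mathcal B$ | $y_i\ge0,\quad s_i\ge0$ | (3) |
| $e=(i,j)$ | $z_e\ge0,\quad q_e\ge u_ey_i$ | (4) |
| $e=(i,j)$ | $z_e\le\beta_eI_i+\Delta,\quad q_e\ge p_j$ | (5) |
| | $\lambda\ge0,\quad\Delta\ge0$ | (6) |
| | $\Delta+\tau=1$ | (7) |

The variables $y,p,z$ are those of [1], and $q_e-p_j$ is a price supplement as in [13]. Good $j$ receives a subsidy $a_j\Delta$. Buyer $i$ owes a tax $a_i\Delta$, of which $s_i$ is unpaid. The cost, which the algorithm drives to zero, is $\Delta$.

**Definition 1.** *A solution of (1)–(6) is **special** if at least one inequality is tight in each of the pairs (3), (4) and (5).*

Define the *volumes* of the nodes by $\pi_0=\lambda$, $\pi_i=I_i$ and $\pi_j=p_j$. The *flow* $x_g$ on a transfer arc is its share times the volume of its tail. The flow on a segment is $x_e=z_e$.

**Proposition 2.** *At a special point with $\Delta=0$ and $(\lambda,p)\ne0$, we have $\pi>0$ and $y>0$, and the inflow and outflow of each node $v$ both equal $\pi_v$. Dividing the point by $\lambda$ gives an equilibrium.*

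*Proof.* If $z_e>0$ for $e=(i,j)$, then $u_ey_i=q_e\ge p_j\ge z_e>0$, so $y_i>0$ and $s_i=0$. By (2), $s_i>0$ would force some $z_e>0$. Hence $s=0$. Summing (1) and (2) gives $\lambda=\sum_j\ell_jp_j$, and the claim about flows follows.

The set of nodes of positive volume is non-empty, and no transfer arc leaves it. A buyer $i$ in this set spends money, so $y_i>0$. Each of her segments $e=(i,j)$ has either $z_e=\beta_eI_i>0$ or $p_j=q_e\ge u_ey_i>0$. In both cases $p_j>0$. Thus no arc leaves the set, and by strong connectivity it is $V$. The equilibrium conditions now follow from (1), (2), (4) and (5). □

It is convenient to scale points so that $\Delta=1$. Let $Q$ be the polyhedron defined by (1)–(6) and $\Delta=1$. Both $Q$ and $O$ are sections of the cone (1)–(6), on which $\Delta+\tau$ vanishes only at the origin. So division by $1+\tau$ maps vertices and edges of $Q$ to vertices and edges of $O$. An unbounded edge of $Q$ becomes an edge of $O$ that ends at a vertex with $\Delta=0$, namely its normalized direction. Increasing $\tau$ in $Q$ decreases the cost $\Delta=1/(1+\tau)$ in $O$.

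We work in $Q$ from here on. At a special point of $Q$ we have $p>0$, and

$$z_e>0\Rightarrow u_ey_i\ge p_j,\qquad z_e<\beta_eI_i+1\Rightarrow u_ey_i\le p_j. \tag{8}$$

A buyer who spends anything has $y_i>0$, so she spends exactly $I_i-a_i$.

## A simplex-like algorithm

The utilities are *tie-free* if there is no undirected cycle of segments $e_1,\dots,e_{2t}$, $t\ge1$, with $u_{e_1}u_{e_3}\cdots=u_{e_2}u_{e_4}\cdots$. We assume this for now; Appendix A removes the assumption. It ensures that the segments with $u_ey_i=p_j$ form a forest whenever $p>0$.

We also exclude some vectors $a$. Let $X$ be the space of all vectors $(\lambda,y,p,q,z,s)$. Its dimension is $N+1+d$, where $d$ is the number of pairs in (3)–(5). Solving (1) and (2) for $a$, with $\Delta=1$, defines a linear map $\alpha:X\to\mathbb R^N$. For a set $J$ of inequalities, let $X_J\subseteq X$ be the affine subspace on which they hold with equality. Call $a$ *generic* if $a\notin\alpha(X_J)$ whenever $\alpha(X_J)\neq\mathbb R^N$. The non-generic vectors lie in $2^{O(E)}$ hyperplanes. Until $a$ is chosen at random, it is a fixed admissible generic vector.

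### Characterization of special vertices

**Definition 3.** *A **basis** is a choice of one inequality from each pair, such that all the chosen inequalities are tight at some point of $Q$. With respect to a basis:*

- *a buyer is **active** if $s_i=0$ is chosen, and **idle** if $y_i=0$ is chosen;*
- *a segment is **empty** if $z_e=0$ and $q_e=p_j$ are chosen, **marginal** if $q_e=u_ey_i$ and $q_e=p_j$ are chosen, and **full** if $q_e=u_ey_i$ and $z_e=\beta_eI_i+1$ are chosen.*

There is no fourth kind of segment, because $\beta_eI_i+1>0$. All segments of an idle buyer are empty.

**Lemma 4.** *Every basis defines an edge of $Q$, and these edges cover the special points. At a special vertex exactly one inequality beyond those of a basis is tight, and its slack is not constant on the edge of that basis. At a special point that is not a vertex, no further inequality is tight.*

*Proof.* We first show that the tight inequalities at a special point have linearly independent normals in $X$. Suppose that a linear combination of them vanishes. Each $s_i$ and each $z_e$ occurs in at most one tight inequality. These inequalities therefore have coefficient zero, and then so has $\lambda\ge0$. The inequalities on $q_e$ can contribute only if both are tight, and then they contribute a multiple of $p_j-u_ey_i$. Such segments form a forest whose buyers have $y_i>0$. Removing leaves one by one shows that their coefficients vanish. The coefficients of the inequalities $y_i\ge0$ then vanish too.

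Thus any set $J$ of $d+t$ tight inequalities has $\dim X_J=N+1-t$. By genericity, $\alpha$ maps $X_J$ onto $\mathbb R^N$. Hence $t\le1$, and the fibre over $a$ has dimension $1-t$. So a basis defines a line, and a further tight inequality cuts this line in a single point. Since at most one further inequality is tight at any point, the line meets $Q$ in more than a point. □

A special vertex therefore either has $\lambda=0$ and one basis, or has one doubly tight pair and two bases.

Fix a basis, and let $n_v$ be the number of full segments at node $v$. For an active buyer put $R_i=1-\sum_{e\in S_i\text{ full}}\beta_e$. By (2),

$$R_iI_i=a_i+n_i+\sum_{e\in S_i\text{ marginal}}z_e . \tag{9}$$

Hence $R_i>0$. In particular every full segment has $\beta_e<1$, so there are at most $\sigma$ of them.

Call a basis, and its edge, *trivial* if some active buyer $i$ has no marginal segment. Raising $y_i$, together with $q_e$ on her full segments, preserves all equations of the basis. This is therefore the direction of the edge, and $\pi$ and $z$ are constant on it. The edge is bounded: since $R_i>0$, the sufficiency condition gives her an empty segment, which limits $y_i$.

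For a non-trivial basis, the marginal segments form a forest on the goods and the active buyers, and each tree contains a good. Partition $V$ into *blocks*. Node $0$ is a block, each buyer is a block by herself, and the goods of each tree form a *tree block*. Define a row-stochastic matrix $P$ on $V$ as follows.

- The rows of node $0$ and of the goods contain the shares of their transfer arcs.
- An active buyer sends $\beta_e$ to the good of each of her full segments $e$, and sends $R_i$ to one good of her tree.
- An idle buyer sends $1$ to node $0$.

For $h\in\mathbb R^V$ write $Lh(w)=h_w-\sum_vh_vP_{vw}$, and for $H\subseteq V$ write $Lh(H)=\sum_{w\in H}Lh(w)$. Note that $Lh(V)=0$.

### Adjacent vertex procedure

At a vertex with a doubly tight pair, a complementary pivot replaces one inequality of that pair by the other. We show that these pivots keep improving the cost. A dot denotes the derivative along an edge. Every buyer has an incoming transfer arc, so $\pi>0$ wherever $\lambda>0$. At such points define the *rates* $r_v=\dot\pi_v/\pi_v$.

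**Lemma 5.** *The edge of every basis has an **upward** direction, in which $\dot\lambda,\dot y,\dot p,\dot q\ge0$ and $\dot\tau=1$. If the basis is non-trivial, then $(\dot\lambda,\dot p)\ne0$, the rates are constant on each block, and $L\dot\pi(K)=0$ for each block $K$.*

*Proof.* Trivial bases were treated above. Otherwise take an interior point of the edge, and consider the Markov chain on blocks with transition probabilities

$$\bar P_{KK'}=\frac{1}{\pi(K)}\sum_{v\in K,\,w\in K'}\pi_vP_{vw}.$$

Let $\nu$ be a stationary distribution. Put $r_K=\nu_K/\pi(K)$, and $h_v=r_K\pi_v$ for $v\in K$. Then $h\ge0$, $h\ne0$, and $Lh(K)=0$ for all blocks.

Set $\dot\lambda=h_0$ and $\dot p_j=h_j$. The equation $Lh(i)=0$ gives $\dot I_i=h_i$, so $\dot\pi=h$ and $(\dot\lambda,\dot p)\neq0$. For a buyer in the tree of $K$ set $\dot y_i=r_Ky_i$. For an idle buyer set $\dot s_i=-h_i$. The equations of the basis determine all other coordinates except the marginal spendings, and they give $\dot q\ge0$.

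The derivatives of the marginal spendings must add up to $R_ih_i$ at buyer $i$, and to $h_j-\sum_{e=(i,j)\text{ full}}\beta_eh_i$ at good $j$. On a tree such a system is solvable when the totals of the two sides agree, and this is the equation $Lh(K)=0$. We have found a direction of the edge, and we scale it so that $\dot\tau=1$. □

The next inequality holds for the operator $L$ of any row-stochastic matrix $P$. We use it repeatedly.

**Lemma 6.** *Let $H^+$ and $H^-$ be the sets on which $h\in\mathbb R^V$ is positive and negative. Then $Lh(H^+)\ge0$, and*

$$\sum_{w:\,h_w=0}\ \sum_v|h_v|P_{vw}\le Lh(H^+)-Lh(H^-).$$

*Proof.* For any set $H$,

$$Lh(H)=\sum_{v\in H,\,w\notin H}h_vP_{vw}-\sum_{v\notin H,\,w\in H}h_vP_{vw}.$$

For $H=H^+$ the second sum is non-positive, so $Lh(H^+)$ is at least the first sum. Apply the same bound to $-h$ and add. □

**Lemma 7.** *At a special vertex with a doubly tight pair, one of the two special edges enters and the other leaves, when both are directed upward.*

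*Proof.* Suppose that the pair is $y_i=s_i=0$. The basis with $i$ active is trivial and raises $y_i$, so its edge leaves. The basis with $i$ idle has $\dot s_i=-\dot I_i\le0$. This derivative is non-zero by Lemma 4, so that edge enters.

Otherwise a segment $e=(i,j)$ is marginal in one basis $J'$, and empty or full in the other basis $J$. Primes refer to $J'$. Put $\eta=\dot p_j-u_e\dot y_i$. Put $\delta=\dot z'_e$ if $e$ is empty in $J$, and $\delta=\dot z'_e-\beta_e\dot I'_i$ if it is full. Both $\eta$ and $\delta$ are non-zero by Lemma 4. In the empty case, $J$ leaves exactly when $\eta>0$, and $J'$ leaves exactly when $\delta>0$. In the full case both signs are reversed. So we must prove that $\delta\eta<0$.

Take $R_i$, $L$ and the blocks with respect to $J$. If $J$ is trivial, then $\eta\ne0$ shows that it raises $y_i$, and so $\eta<0$. Then $e$ is the only marginal segment of $i$ in $J'$, and $\delta=R_i\dot I_i'\ge0$, as required.

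Let $J$ be non-trivial. Let $K_i$ and $K_j$ be the tree blocks of the trees containing $i$ and $j$. They are distinct, because $e$ joins these trees in the forest of $J'$. Differentiating (1) and (2) along $J'$ gives

$$L\dot\pi'(K_j)=\delta,\qquad L\dot\pi'(K_i)=-\delta,$$

and $L\dot\pi'(K)=0$ for all other blocks. Along $J'$ the two blocks have a common rate $r'$. Along $J$ we have $\eta=p_j(r_{K_j}-r_{K_i})$.

Suppose that $\delta>0$ and $\eta>0$. Since $L\dot\pi'(K_j)>0$ and $\dot\pi'\ge0$, we have $r'>0$. The vector $h=\dot\pi'-(r'/r_{K_j})\dot\pi$ has constant sign on each block. It vanishes on $K_j$ and is positive on $K_i$. Hence $Lh(H^+)=-\delta<0$, contrary to Lemma 6. If $\delta<0$ and $\eta<0$, exchange the roles of $K_i$ and $K_j$. □

### The algorithm

Let $v_0$ be the point with $\lambda=0$, $y=0$, $z=0$, $p_j=a_j$, $q_e=p_j$ and $s_i=a_i-\sum_jW_{ij}a_j$.

**Algorithm 1.** Complementary pivoting

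```
choose a;
v ← v₀;
J ← the basis with all buyers idle and all segments empty;
while the edge of J is bounded in the upward direction do
    v ← the upper end of this edge;
    in the pair that is doubly tight at v,
        replace the inequality of J by the other one;
return the direction of the edge of J, scaled so that λ = 1;
```

**Theorem 8.** *The special points of $Q$ form a single path, which starts at $v_0$ and ends in an unbounded edge. Algorithm 1 follows this path and returns an equilibrium. In $O$, each pivot moves to an adjacent vertex of strictly smaller cost.*

*Proof.* Consider a special point with $\lambda=0$. Its total spending is $\sum_j(p_j-a_j)$. A buyer who spends anything spends $I_i-a_i<\sum_jW_{ij}(p_j-a_j)$, by admissibility. If such buyers exist, summing over them contradicts $\sum_iW_{ij}\le1$. Hence $z=0$, and the point is $v_0$. Its only special edge leaves it.

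Every other special vertex has one entering and one leaving edge, by Lemma 7. There are finitely many edges, $\tau$ increases strictly along them, and each has a lower end because $\tau\ge0$. Going downward from any special point therefore leads to $v_0$. Going upward leads to an unbounded edge. This edge is non-trivial, so its direction satisfies the hypotheses of Proposition 2. The last claim follows from $\Delta=1/(1+\tau)$. □

## Running time analysis

We parametrize the path by $\tau$, and put

$$A=1+2\sigma+\sum_{v\in\mathcal B\cup\mathcal G}a_v .$$

The two *slacks* of a segment are $z_e$ and $\beta_eI_i+1-z_e$. Our first goal is to bound how far the slacks move while they are at most $1$.

We use one fact about trees several times. If numbers are placed on the edges of a tree, then each is a signed sum of the node totals on one side of its edge. Its absolute value is thus at most the sum of the absolute node totals.

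### Speed along an edge

**Lemma 9.** *In the interior of a non-trivial edge:*

*(i) every arc $g=(v,w)$ satisfies $(x_g-1)\,|r_v-r_w|\le2Ar_w$;*

*(ii) every segment $e=(i,j)$ satisfies $|\dot z_e-r_jz_e|\le3Ar_j$;*

*(iii) if $\omega\le1$ is a slack of a marginal segment $e=(i,j)$, then $|\dot\omega|\le6Ar_j$.*

*Proof.* We have $L\pi(i)=0$ for each buyer. For a tree block $K$, equations (1) and (9) give

$$L\pi(K)=\sum_{j\in K}(a_j+n_j)-\sum_{i\text{ in the tree of }K}(a_i+n_i).$$

So $|L\pi(H)|\le A$ for every union $H$ of blocks; if $0\in H$, pass to the complement.

Fix a block $K$ with rate $r$, and put $h=\dot\pi-r\pi$. Thus $h_v=(r_v-r)\pi_v$. This vector vanishes on $K$ and has constant sign on each block. Lemmas 5 and 6 give

$$\sum_{w\in K}\sum_v|h_v|P_{vw}\le2Ar. \tag{10}$$

For (i), let $K$ contain $w$. We have $\pi_v\sum_{w'\in K}P_{vw'}\ge x_g-1$. This follows from (9) for a marginal segment, and from the definition of $P$ for other arcs. Now apply (10).

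For (ii), let $K$ contain $j$. The difference $\dot z_e-rz_e$ is $0$ if $e$ is empty, and $\beta_eh_i-r$ if $e$ is full. Both cases follow from (10). On the marginal segments of the tree of $K$, these differences have node totals

$$R_ih_i+r(a_i+n_i)\ \text{ at buyer }i,\qquad r(a_j+n_j)-\sum_{f=(i,j)\text{ full}}\beta_fh_i\ \text{ at good }j .$$

By (10), the absolute values of these totals add up to at most $3Ar$.

For (iii), the case $\omega=z_e$ follows from (ii). In the other case $0\le z_e-\beta_eI_i\le1$, so $\beta_e\le R_i$ by (9). Then

$$\dot\omega=\beta_eh_i+r(\beta_eI_i-z_e)-(\dot z_e-rz_e),$$

and the three terms are bounded in absolute value by $2Ar$, $r$ and $3Ar$. □

### Comparison with the final vertex

Let a star mark the coordinates of the direction of the last edge. By Proposition 2, $\pi^*>0$, $y^*>0$, and $x^*$ is a circulation. Let $L^*$ be the operator of the stochastic matrix $P^*_{vw}=\sum_{g=(v,w)}x^*_g/\pi^*_v$. Then

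$$L^*h(w)=\sum_{g=(v,w)}x_g^*\Big(\frac{h_w}{\pi_w^*}-\frac{h_v}{\pi_v^*}\Big), \tag{11}$$

where the sum is over the arcs entering $w$. At a point of the path, put

$$\rho_v=\pi_v/\pi^*_v,\qquad b_g=x^*_g\rho_v\quad\text{for }g=(v,w).$$

These functions of $\tau$ are continuous and non-decreasing. We show that $b_g$ always approximates the flow on $g$.

**Lemma 10.** *At every point of the path, each arc $g=(v,w)$ satisfies*

$$x_g^*\,|\rho_v-\rho_w|\le2A\qquad\text{and}\qquad|x_g-b_g|\le5A .$$

*Proof.* Let $H$ be a set of the form $\{\rho>\theta\}$ or $\{\rho\ge\theta\}$. We first show that $L^*\pi(H)\le A$. We have

$$L^*\pi(i)=0,\qquad L^*\pi(j)=a_j+\sum_{e\in S_j}(z_e-b_e),\qquad L^*\pi(0)=\sum_iI_i-\sum_jp_j\le\sum_ia_i .$$

So it suffices to prove the following for each buyer $i$: the sum of $z_e-b_e$ over her segments into $H$ is at most the number of her segments with $\beta_e<1$.

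The sum over all her segments is non-positive, since $\sum_{e\in S_i}b_e=I_i$. We are therefore done unless some $f=(i,j')$ with $j'\notin H$ has $z_f<b_f$. In that case $z_f^*>0$ and $z_f<\beta_fI_i$. Hence $u_fy_i^*\ge p_{j'}^*$ and, by (8), $u_fy_i\le p_{j'}$. So $y_i/y_i^*\le\rho_{j'}$.

Now let $e=(i,j)$ have $j\in H$ and $z_e>0$. Then $p_j\le u_ey_i$ and $\rho_j>y_i/y_i^*$, so $p_j^*<u_ey_i^*$. This forces $z_e^*=\beta_eI_i^*$, that is, $b_e=\beta_eI_i$. Thus $z_e-b_e\le1$. If $\beta_e=1$, then $z_e-b_e\le0$, because $z_e\le I_i$. This proves $L^*\pi(H)\le A$.

Apply Lemma 6 to $L^*$ and $h=\pi-\rho_w\pi^*$. Since $L^*\pi^*=0$, we obtain

$$x_g^*|\rho_v-\rho_w|\le L^*\pi(H^+)+L^*\pi(V\setminus H^-)\le2A .$$

For the second inequality, transfer arcs have $x_g=b_g$. For a segment $e=(i,j)$, Lemma 9(ii) bounds the absolute derivative of $z_e/p_j$ by $3A\dot p_j/p_j^2$. This also holds on trivial edges. The ratio tends to $z^*_e/p^*_j$ along the last edge. Integrating from the current point onwards gives $|z_e-z_e^*\rho_j|\le3A$. Combine this with the first inequality. □

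### Total variation of the small slacks

The following is a form of a lemma of Goemans, reported by Radzik [17]. We include a proof.

**Lemma 11.** *Let $c\in\mathbb R^n$ with $n\ge2$. The non-zero numbers $|x\cdot c|$ with $x\in\{-1,0,1\}^n$ can be covered by $O(n\log n)$ intervals of the form $[t/2,t]$.*

*Proof.* Let $t_1$ be the largest of these numbers, and let $t_{l+1}$ be the largest one below $t_l/2$, for as long as one exists. The intervals $[t_l/2,t_l]$, $l=1,\dots,k$, form a cover. Each $t_l$ exceeds the sum of all later ones, so the $2^k$ subset sums are distinct. Each subset sum is $x\cdot c$ for some $x\in\{-k,\dots,k\}^n$. Hence $2^k\le(2k+1)^n$, and $k=O(n\log n)$. □

**Theorem 12.** *For every admissible generic $a$, the total variations of $\min(\omega,1)$ along the path, summed over all slacks $\omega$, amount to $O(N^2EA\log^2E)$.*

*Proof.* A truncated slack changes only on a non-trivial edge, and only while its segment is marginal. At any point fewer than $N$ segments are marginal. It therefore suffices to bound $|\dot\omega|$, for all slacks $\omega\le1$ of marginal segments, by one function of $\tau$ whose integral is $O(NEA\log^2E)$.

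*Step 1: small monotone quantities.* Fix a maximum-weight spanning tree $T$ of the undirected market graph, with weights $x_g^*$. It has $N$ arcs. At a given point of the path, call an arc of $T$ *heavy* if $b_g>20NA$. Call an arc of the market graph *light* if the path in $T$ between its ends contains an arc that is not heavy.

Every arc on the $T$-path of $g=(v,w)$ has weight at least $x_g^*$. By Lemma 10, $x_g^*\rho$ changes by at most $2A$ across each such arc. If $g$ is light, then $x_g^*\rho\le20NA$ at some node of this path. Hence $x_g^*\rho_v$ and $x_g^*\rho_w$ are at most $22NA$.

Consider the functions $x_g^*\rho_v$ and $x_g^*\rho_w$ for all arcs $g=(v,w)$, and $(\beta_eI_i^*-z_e^*)\rho_i$ for all segments $e=(i,j)$. These are at most $3E$ non-negative, non-decreasing functions. Let $\mu$ be the sum of the derivatives of those whose current value is at most $22NA$. Then

$$\int\mu\,d\tau\le66NEA,\qquad \sum_{g=(v,w)\text{ light}}x_g^*(\dot\rho_v+\dot\rho_w)\le\mu . \tag{12}$$

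*Step 2: reduction to one block.* For each segment $f$, put $\varepsilon_f=\dot z_f-\dot b_f$. If $f$ is empty, then $b_f\le5A$ by Lemma 10, and $\varepsilon_f=-\dot b_f$. If $f=(i,j)$ is full, then $\varepsilon_f$ is the derivative of $\beta_fI_i-b_f=(\beta_fI_i^*-z_f^*)\rho_i$, whose value is at most $5A$. Thus

$$\sum_{f\text{ not marginal}}|\varepsilon_f|\le\mu .$$

The numbers $\varepsilon_f$ add up to $0$ at every active buyer, and to $L^*\dot\pi(j)$ at good $j$. For each tree, subtract the totals of its buyers from the totals of its goods. The marginal terms cancel, and every other term occurs at most twice over all trees. Also $L^*\dot\pi(i)=0$ for buyers, and $L^*\dot\pi(V)=0$. Hence

$$|L^*\dot\pi(H)|\le2\mu\quad\text{for every union }H\text{ of blocks}. \tag{13}$$

Now fix a marginal segment $e=(i,j)$ with a slack $\omega\le1$. Let $K$ be the block of $j$, and let $r$ be its rate. If $\omega=z_e$, then $b_e\le6A$. For the other slack, $\beta_eI_i-b_e\le z_e-b_e\le5A$. In both cases $|\dot\omega|\le|\varepsilon_e|+\mu$. Bounding $|\varepsilon_e|$ by the node totals of the marginal segments in its tree gives

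$$|\dot\omega|\le3\mu+\sum_{w\in K}|L^*\dot\pi(w)| . \tag{14}$$

*Step 3: a comparison direction.* Contract the blocks, and take the connected component of $K$ in the undirected graph of heavy arcs. Let $Z\subseteq V$ be the union of its blocks.

A heavy arc $g=(v,w)$ has $x_g-1\ge b_g-6A\ge17NA$. Lemmas 9(i) and 10 give

$$|r_v-r_w|\le\frac{r_w}{8N},\qquad\Big|\log\frac{\rho_v}{\rho_w}\Big|\le\frac{3A}{b_g}\le\frac3{20N}. \tag{15}$$

There are at most $N$ heavy arcs, so $r/2\le r_v\le2r$ on $Z$.

Choose a maximum-weight spanning tree $T'$ of the contracted component, with weights $b_g$. There are unique positive multipliers $c_v$ on $Z$ such that $c$ is constant on each block, $c=1$ on $K$, and $c_v\rho_v=c_w\rho_w$ for each arc $(v,w)$ of $T'$. By (15), $1/2\le c_v\le2$. Define

$$\psi_v=\begin{cases}r\,c_v\rho_v,&v\in Z,\\ \dot\rho_v,&v\notin Z,\end{cases}\qquad D=\sum_{g=(v,w):\,w\in Z}x_g^*|\psi_v-\psi_w| .$$

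Note that $0\le\psi_v\le4\dot\rho_v$ for all $v$.

Put $h_v=\pi_v^*(\dot\rho_v-\psi_v)$. On $Z$ this equals $(r_v-rc_v)\pi_v$. So $h$ has constant sign on each block, and it vanishes on $K$ and outside $Z$. By (11),

$$\sum_{w\in Z}|L^*\dot\pi(w)-L^*h(w)|\le D .$$

Lemma 6 gives $\sum_{w\in K}|L^*h(w)|\le L^*h(H^+)-L^*h(H^-)$. The sets $K$, $H^+$ and $H^-$ are disjoint unions of blocks inside $Z$. With (13), we obtain $\sum_{w\in K}|L^*\dot\pi(w)|\le4\mu+D$.

By (12), light arcs contribute at most $4\mu$ to $D$. For any other arc in that sum, the $T$-path consists of heavy arcs in $Z$, each with at least the same weight $x^*$. By the triangle inequality, its term is at most the sum of their terms. Together with (14), this yields

$$|\dot\omega|\le11\mu+E\sum_{g=(v,w)\text{ heavy in }Z}x_g^*|\psi_v-\psi_w| . \tag{16}$$

*Step 4: few scales remain.* For a heavy arc $g=(v,w)$ in $Z$, put

$$\kappa_g=\log\frac{c_v\rho_v}{c_w\rho_w}.$$

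This is zero if $g\in T'$. Otherwise consider the cycle that $g$ closes with $T'$. We evaluate $\kappa_g$ along this cycle in two ways.

First, $c$ is constant on blocks. So $\kappa_g$ is a signed sum of the changes of $\log\rho$ across the arcs of the cycle. There are at most $N$ such arcs $g'$, and each has $b_{g'}\ge b_g$ by the choice of $T'$. Hence (15) gives

$$b_g|\kappa_g|\le3NA,\qquad|\kappa_g|\le1 .$$

Second, $c\rho$ does not change across arcs of $T'$. So $\kappa_g$ is also a signed sum of the changes of $\log\rho$ inside the blocks of the cycle. Singleton blocks contribute nothing. A tree block entered at $j_1$ and left at $j_2$ contributes

$$\log(p_{j_1}/p_{j_2})-\log p^*_{j_1}+\log p^*_{j_2}.$$

Here $\log(p_{j_1}/p_{j_2})$ is an alternating sum of the numbers $\log u_f$ along a path of marginal segments. The cycle visits each block at most once. Thus $|\kappa_g|$ lies in the set $\mathcal K$ of absolute values of $\{-1,0,1\}$-combinations of the numbers $\log u_f$ and $\log p_j^*$. These are at most $E$ numbers, and they do not depend on $\tau$.

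We have $x_g^*|\psi_v-\psi_w|=x_g^*\psi_v\,|1-\exp(-\kappa_g)|\le8r_vb_g|\kappa_g|$. Lemma 9(iii) also gives $|\dot\omega|\le12Ar_v$ for each $v\in Z$. Define

$$\Phi(b)=\max\big\{\min(12A,\,8Eb\kappa):\ \kappa\in\mathcal K,\ b\kappa\le3NA\big\}.$$

If some heavy arc in $Z$ has $8Eb_g|\kappa_g|\ge12A$, use the bound from Lemma 9(iii). Otherwise use (16). In either case,

$$|\dot\omega|\le11\mu+\sum_{g=(v,w)\in T,\ x^*_g>0}r_v\,\Phi(b_g). \tag{17}$$

The right-hand side does not depend on $\omega$.

It remains to integrate. We have $r_v\,d\tau=db_g/b_g$, and $b_g$ is non-decreasing. So each term of the sum has integral at most $\int_0^\infty\Phi(b)\,db/b$. The values $\kappa\in[t/2,t]$ contribute at most

$$\int_0^{6NA/t}\min(12A,\,8Ebt)\,\frac{db}{b}=12A\,\big(1+\ln(4NE)\big).$$

By Lemma 11, $O(E\log E)$ such intervals cover $\mathcal K\setminus\{0\}$. The sum in (17) has at most $N$ terms, and $N\le E$. With (12), the right-hand side of (17) has integral $O(NEA\log^2E)$. □

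### The expected number of pivots

We now specify the random vector. Let $k=\lceil\log_2N\rceil$ and

$$\gamma(\xi)=\frac{2^{-\lfloor|\xi|\rfloor}}{4(1-2^{-k})}.$$

This is a probability density on $(-k,k)$. Draw $\xi_v$ from it independently for every buyer and good, and set

$$a_j=k+1+\xi_j,\qquad a_i=(k+1)\Big(1+2\sum_jW_{ij}\Big)+\xi_i . \tag{18}$$

**Theorem 13.** *Let a market with tie-free utilities satisfy the sufficiency condition, and draw $a$ by (18). With probability one, Algorithm 1 follows a path of strictly decreasing cost on the edges of $O$ to an exact equilibrium. Its expected number of pivots is*

$$O\big(N^2E\,(N\log N+\sigma)\log^2E\big).$$

*Proof.* Let $\Omega$ be the box of vectors (18) with all $|\xi_v|<k$, and let $\Omega'$ be the larger box with all $|\xi_v|<k+1$. Every vector in $\Omega'$ is admissible and has $A=O(N\log N+\sigma)$. Almost every such vector is generic, so the first claim follows from Theorem 8.

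Put $\Gamma(a)=\prod_v\gamma(\xi_v)$ on $\Omega'$. On $\Omega$ this is the density of $a$. Moreover,

$$\int_{\Omega'}\Gamma\le(1+2^{-k})^N\le3 .$$

Each buyer accounts for at most one vertex with $y_i=s_i=0$, since $y_i$ then becomes positive and never decreases. Every other vertex except $v_0$ has a doubly tight pair of type (4) or (5). We charge this vertex to the slack that vanishes in the pair.

Fix a slack $\omega$ of a segment $e=(i,j)$. Let $\nu_\omega(a)$ be the number of vertices charged to it. For $0<t<1$, let $C_\omega(a,t)$ be the number of edges of the path on which $\omega$ is non-constant and takes the value $t$. Then $\int_0^1C_\omega(a,t)\,dt$ is the total variation of $\min(\omega,1)$.

At a vertex charged to $\omega$, take the basis in which $e$ is marginal. By Lemma 4, $\omega$ is non-constant on its edge, so distinct vertices give distinct bases. Change $z_e$ so that $\omega$ becomes $t$, and leave all other variables fixed. The other slack of $e$ stays positive. The new point is special, with the same basis, for the vector $a+t\chi$. Here $\chi$ is zero outside $\{i,j\}$; its two entries are $-1$ if $\omega=z_e$, and $+1$ otherwise.

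The direction of a basis does not depend on $a$. If $a+t\chi$ is generic, Theorem 8 places the new point on the path for $a+t\chi$. Therefore

$$\nu_\omega(a)\le C_\omega(a+t\chi,t)\quad\text{for almost all }(a,t)\in\Omega\times(0,1).$$

Also $a+t\chi\in\Omega'$ and $\Gamma(a)\le4\Gamma(a+t\chi)$. Average over $t$, substitute $a'=a+t\chi$, and sum over the slacks:

$$\sum_\omega\int_\Omega\nu_\omega(a)\Gamma(a)\,da\ \le\ 4\int_{\Omega'}\Gamma(a')\sum_\omega\int_0^1C_\omega(a',t)\,dt\,da' .$$

By Theorem 12, the inner sum is $O(N^2E(N\log N+\sigma)\log^2E)$ for almost every $a'\in\Omega'$. Since $\int_{\Omega'}\Gamma\le3$, the theorem follows. □

**Corollary 14.** *Consider any Fisher or exchange market with rational data and spending constraint utilities that satisfies the sufficiency condition. Algorithm 1, implemented as in Appendices A and B, returns an exact equilibrium in expected strongly polynomial time, with the pivot bound of Theorem 13. For linear utilities, the expected number of pivots is $O(N^3E\log^3N)$.*

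*Proof.* The appendices remove the tie-free assumption and the need for real random numbers. After eliminating $q$ and the non-marginal spendings, each vertex and each direction solves a linear system with $O(N)$ unknowns. Its coefficients come directly from the data and from $a$. A pivot, including its ratio test, thus takes $O(N^3+E)$ arithmetic operations on numbers of polynomial size [18]. For linear utilities, $\sigma=0$ and $E=O(N^2)$. □

## Conclusion

Under the sufficiency condition, one random covering vector makes complementary pivoting strongly polynomial in expectation. This gives a randomized answer to the question of Adsul *et al.* for all linear Fisher markets, and the same bound covers exchange markets with spending constraints.

The variation bound holds for every admissible generic vector. Randomness is used only to convert it into a count of pivots, and we do not know how to choose a good vector deterministically. The degree of our bound may also be far from the truth: the experiments in [1], for a different path, suggest a number of pivots close to linear in $E$.

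## Appendix A. Utilities with ties

Number the segments $1,2,\dots$, and replace $u_e$ by $u_e(1+\theta^e)$ for a small $\theta>0$, chosen below. For a cycle of segments, the difference of its two alternating products is a non-zero polynomial in $\theta$. Indeed, if the constant terms agree, the smallest index on the cycle contributes a term to one product only.

Run Algorithm 1 on the perturbed market, and let $J$ be its last basis. It is non-trivial, and all buyers are active in it. By the proof of Lemma 5, every stationary distribution of its block chain gives the direction of its edge. So the stationary distribution is unique, and it is positive by Proposition 2. Hence the chain is irreducible.

Now keep $J$ fixed and let $\theta\ge0$ vary. The price ratios inside each tree stay positive and vary continuously. The block chain therefore varies continuously and keeps its support. Consequently (1), (2) and the equations of $J$, with $\Delta=0$ and $\lambda=1$, have a unique solution for every $\theta\ge0$. This solution is continuous in $\theta$.

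By Cramer's rule, the slack of each inequality at this solution is a quotient of integer polynomials in $\theta$. Let $\Lambda$ be twice the product of all non-zero numerators and denominators in the input. For an absolute constant $c$, the number $M=\Lambda^{E^c}$ bounds the absolute coefficients of these polynomials for every basis. It also bounds those of the cycle polynomials after denominators are cleared. A non-zero integer polynomial with such coefficients has no root in $(0,1/(2M)]$, because its lowest term dominates there.

Choose $\theta=1/(2M)$. This number has polynomial size and is computed with a strongly polynomial number of operations. The perturbed utilities are tie-free. Every inequality that holds for $J$ at this value of $\theta$ holds at all smaller positive values, and by continuity at $0$. By Proposition 2, solving the equations of $J$ with the original utilities gives an exact equilibrium of the original market.

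## Appendix B. Finitely many random bits

Let $J$ be a set of $d+1$ independent inequalities such that $\alpha$ maps $X_J$ onto $\mathbb R^N$. It determines a point that depends affinely on $a$, and the feasibility of this point is described by $O(E)$ linear inequalities in $a$. Hence there is an arrangement of $2^{O(E)}$ hyperplanes that contains all non-generic vectors, such that admissible vectors in the same cell have the same number of special vertices.

Round each $\xi_v$ down to a multiple of $2^{-t}$. The rounded vector is admissible, and it can be sampled directly with $O(Nt)$ expected random bits. The coordinates are independent and have bounded density. So a fixed hyperplane meets the closed grid cube containing $\xi$ with probability $O(N2^{-t})$. To see this, condition on all coordinates except one whose coefficient is largest in absolute value. Except with probability $2^{O(E)-t}$, the rounded vector is therefore generic and gives the same number of pivots as the unrounded one.

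To handle the exceptional event, let the algorithm draw a new vector whenever it meets one of the following:

- a vertex with more than one extra tight inequality;
- a basis that does not define a line;
- a step that does not increase $\tau$;
- a final direction with $\lambda=0$.

None of these occurs for a generic vector. Every run has at most $2^{O(E)}$ pivots, since it repeats no vertex, and every output is correct by Proposition 2. Take $t$ to be a sufficiently large constant multiple of $E$. Then a new draw is needed with probability at most $2^{-E}$, and the exceptional event contributes $O(1)$ expected pivots per draw. The bound of Theorem 13 is unchanged.

## References

1. Adsul, B., Sobhan Babu, Ch., Garg, J., Mehta, R. and Sohoni, M., A simplex-like algorithm for linear Fisher markets. *Curr. Sci.*, 2012, **103**, 1033–1042.
2. Devanur, N. R., Papadimitriou, C. H., Saberi, A. and Vazirani, V. V., Market equilibrium via a primal–dual algorithm for a convex program. *J. ACM*, 2008, **55**(5), article 22.
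3. Orlin, J. B., Improved algorithms for computing Fisher's market clearing prices. In ACM Symposium on Theory of Computing, 2010.
4. Jain, K., A polynomial time algorithm for computing an Arrow–Debreu market equilibrium for linear utilities. *SIAM J. Comput.*, 2007, **37**(1).
5. Duan, R. and Mehlhorn, K., A combinatorial polynomial algorithm for the linear Arrow–Debreu market. *Inf. Comput.*, 2015; arXiv:1212.0979.
6. Garg, J. and Végh, L. A., A strongly polynomial algorithm for linear exchange markets. In ACM Symposium on Theory of Computing, 2019; arXiv:1809.06266.
7. Vazirani, V. V., Spending constraint utilities with applications to the Adwords market. *Math. Oper. Res.*, 2010, **35**, 458–478.
8. Devanur, N. R. and Vazirani, V. V., The spending constraint model for market equilibrium: algorithmic, existence and uniqueness results. In ACM Symposium on Theory of Computing, 2004.
9. Végh, L. A., A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 2016, **45**, 1729–1761.
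10. Bei, X., Garg, J. and Hoefer, M., Ascending-price algorithms for unknown markets. *ACM Trans. Algorithms*, 2019; arXiv:1507.04925.
11. Eaves, B. C., A finite algorithm for the linear exchange model. *J. Math. Econ.*, 1976, **3**, 197–203.
12. Lemke, C. E., Bimatrix equilibrium points and mathematical programming. *Manage. Sci.*, 1965, **11**, 681–689.
13. Garg, J., Mehta, R., Sohoni, M. and Vazirani, V. V., A complementary pivot algorithm for market equilibrium under separable piecewise-linear concave utilities. In ACM Symposium on Theory of Computing, 2012.
14. Garg, J., Mehta, R., Sohoni, M. and Vishnoi, N. K., Towards polynomial simplex-like algorithms for market equilibria. In ACM–SIAM Symposium on Discrete Algorithms, 2013.
15. Brunsch, T. and Röglin, H., Finding short paths on polytopes by the shadow vertex algorithm. In International Colloquium on Automata, Languages and Programming, 2013; arXiv:1304.7235.
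16. Dadush, D. and Hähnle, N., On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.*, 2016; arXiv:1412.6705.
17. Radzik, T., Newton's method for fractional combinatorial optimization. In IEEE Symposium on Foundations of Computer Science, 1992.
18. Edmonds, J., Systems of distinct representatives and linear algebra. *J. Res. Natl. Bur. Stand. B*, 1967, **71**, 241–245.
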